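# A length–coefficient trade-off for cutting planes on Tseitin parity systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cover inequalities and their second- and higher-order versions have coefficients 0 and ±1, and each derived inequality can be used to generate others. We determine what a bound on the coefficients costs such a process on Tseitin's parity systems. Consider a connected graph with $N$ edges, bounded degree and treewidth $N^{\Omega(1)}$, such as a square grid or an expander. For a constant $\varepsilon>0$ and $1\le k\le\varepsilon\log N/\log\log N$, we prove that the shortest Chvátal–Gomory proof of infeasibility whose cuts have coefficients at most $N^k$ has length $2^{N^{\Theta(1/k)}}$. Thus the conjecture that these systems are exponentially hard for cutting planes, which Dadush and Tiwari disproved, is true under every fixed polynomial bound on the coefficients. The lower bound persists when branching on variables is allowed. It also allows every cut with coefficients at most $N^k$ that is valid for the binary solutions of $N^{\varepsilon/k}$ surrogate constraints having integer coefficients of $N^{\varepsilon/k}$ bits.

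**Keywords** Integer programming · Cutting plane proofs · Cover inequalities · Surrogate constraints · Tseitin formulas

**Mathematics Subject Classification** 90C10 · 90C57 · 03F20

## 1 Introduction

Knapsack cover inequalities owe much of their appeal in 0–1 programming to their small coefficients. Glover and Sherali [14] strengthened them to *second-order* and *higher-order cover* (SOC and HOC) inequalities. These have the form $\sum_{j\in J}x_j\ge p$ and are implied by a knapsack constraint together with bounds on sums of variables. The same authors proposed to iterate, using a derived inequality as a side constraint for further surrogate constraints. This raises a question common to all cuts with small coefficients. If they may be generated in any order and to any rank, how many are needed, and how much is saved by letting the coefficients grow? We answer it for the classical test family of cutting plane proofs.

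Let $G=(V,E)$ be a connected graph with $N$ edges, and let $\chi:V\to\{0,1\}$ have odd sum. Write $\delta(U)$ for the edges leaving $U\subseteq V$, and $x(J)=\sum_{e\in J}x_e$. Tseitin's system [21],

$$x(\delta(v))\equiv\chi(v)\pmod 2,\quad\forall v\in V,\tag{1}$$

has no binary solution. Its standard formulation is the polytope $P(G)$ of all $x\in[0,1]^E$ satisfying

$$\sum_{e\in J}(1-x_e)+\sum_{e\in\delta(v)-J}x_e\ge1,\quad\forall v\in V,\ J\subseteq\delta(v)\text{ with }|J|\not\equiv\chi(v)\pmod 2.\tag{2}$$

An inequality $cx\ge\gamma$ with integer data is a *Chvátal–Gomory (CG) cut* for a polytope $P$ if $cx>\gamma-1$ on $P$ [7]. We call it a *cut of order $w$* for $P$ if there is an integer matrix $F$ with at most $w$ rows, each of $\ell_1$-norm at most $2^w$, such that

$$cx\ge\gamma\quad\text{for every binary }x\text{ with }Fx\in FP.\tag{3}$$

Subject to this norm bound, (3) includes CG cuts (take $F=c$) and split cuts (take $c$ and the split direction). It also includes every inequality valid for the binary solutions of $w$ surrogate constraints of $P$.

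A *refutation* is a sequence of cuts, each for the polytope left by its predecessors, that ends with the empty polytope. Its *length* is the number of cuts. It has *coefficient bound* $K$ if $\|c\|_\infty\le K$ for every cut. No bound is placed on the linear programming multipliers. Logarithms are to base 2.

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $G$ have treewidth $\tau\ge2$, let $K\ge1$, and let $w\ge\log(NK)$ be an integer. If $P(G)$ has a refutation by at most $2^w$ cuts of order $w$ with coefficient bound $K$, then*

$$\log w\cdot\log(NK)\ \ge\ \varepsilon_0(\log\tau)^2.\tag{4}$$

**Theorem 2** *Let $G$ have bounded degree and $N\ge2$. For every integer $k\ge1$, $P(G)$ has a CG refutation with coefficient bound $N^{O(k)}$ and length $N^{O(kN^{1/k}+k^2)}$.*

**Corollary 1** *For each family of connected graphs of bounded degree and treewidth $N^{\Omega(1)}$, there is an $\varepsilon>0$ such that the following holds for large $N$ and $1\le k\le\varepsilon\log N/\log\log N$. The shortest CG refutation of $P(G)$ with coefficient bound $N^k$ has length $2^{N^{\Theta(1/k)}}$.*

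The conjecture that (2) is exponentially hard for cutting planes goes back to Cook et al. [8]. Beame et al. [2] found quasi-polynomial proofs that branch on general inequalities. Dadush and Tiwari [9] converted these into CG refutations and so disproved the conjecture. The known lower bounds for (2) include linear bounds on rank and depth [5,11], and exponential bounds for proofs of restricted degree of falsity, which reduce to resolution [16]. Interpolation and lifting [4,13,18] give exponential bounds for other systems. They tolerate quasi-polynomial coefficients, however, and with such coefficients (2) has short refutations. For pebbling formulas, de Rezende et al. [10] showed that small coefficients force a trade-off between length and space. Theorem 1 needs no restriction on space or rank, and Theorem 2 shows that its dependence on $K$ is the right one.

Our lower bound is geometric. Given the left-hand sides of a short sequence of cuts, we build a subset of $P(G)$ that none of the cuts can touch. A random embedding leaves a smaller parity system and a far larger number of unconstrained variables. We set the latter so that the left-hand sides that can be minimized at any one place lie close to a subspace of small dimension. Holding this subspace constant divides their effective coefficients by $\tau^{\Omega(1)}$, but uses up only a factor $w^{O(1)}$ of the freedom in the smaller system. Repeating this leaves only forms with few variables, and these cannot detect the contradiction.

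Section 2 describes the embedding. Sections 3 and 4 treat the smaller parity system, and Sect. 5 proves Theorem 1. Section 6 proves Theorem 2 and Corollary 1. Section 7 returns to cover inequalities and adds branching.

## 2 Safe forms and a random embedding

Let $\mathcal B$ be a nonempty compact set. Call an integer form $c$ *safe* for $\mathcal B$ if, for every matrix $F$ allowed in (3), there are a minimizer $p$ of $c$ over $\mathcal B$ and a binary $x$ with $cx=cp$ and $Fx=Fp$.

**Proposition 1** *If $\mathcal B\subseteq P$, then no sequence of cuts of order $w$ whose left-hand sides are safe for $\mathcal B$ refutes $P$.*

*Proof* Suppose that $\mathcal B$ lies in the current polytope, and let $cx\ge\gamma$ be the next cut. With $p$ and $x$ as above, (3) gives $cp=cx\ge\gamma$. Hence all of $\mathcal B$ satisfies the cut. □

Suppose that a connected graph $G_1$ contains a subdivision of $G_2$. Take a binary $x^*$ that violates (1) only at one vertex $o$ of $G_2$, and substitute

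$$x_e=x^*_e+(1-2x^*_e)y_f\ \text{ if $e$ lies on the path of }f\in E(G_2),\qquad x_e=x^*_e\ \text{ otherwise}.\tag{5}$$

This maps $P(G_2)$, with $\chi=1$ only at $o$, into $P(G_1)$. Indeed, at a vertex of $G_2$ each inequality (2) is either satisfied by the constants or becomes an inequality of $P(G_2)$. At any other vertex we get a convex combination of correct binary patterns. The map takes binary points to binary points and does not increase the $\ell_1$-norm of a form. It therefore turns a refutation of $P(G_1)$ into one of $P(G_2)$ of the same length and order.

Given $n$, put $t=n^{20}$ and take the square grid on $\{0,\ldots,(2n+4)t\}^2$. Split each point into two adjacent vertices, one receiving the west and south edges and the other the east and north edges. Each square becomes a hexagon, and the *wall* $\Gamma$ is the union of these hexagons.

A graph of treewidth $\tau$ has a grid minor of side $\tau^{\Omega(1)}$ [6]. Since $\Gamma$ has maximum degree 3 and is a minor of a grid of side $O(nt)$, for large $\tau$ the graph $G$ contains a subdivision of $\Gamma$ with $n=\tau^{\Omega(1)}$. (This transfer was used for another proof system in [12].) We may thus work on $\Gamma$, and we adopt the following through Sect. 5.

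**Assumption A** The integer $n$ exceeds a sufficiently large absolute constant, $d\ge2$, $w\ge\log n$, and $w^{200d}\le n$. The nonempty set $\mathcal C$ consists of at most $2^w$ integer forms on $E(\Gamma)$, each of $\ell_1$-norm at most $\min\{2^w,n^{d-1}\}$.

In particular, $w$ is large and $d\le w$. Define

$$r=w^4,\qquad R=2w^5,\qquad q=w^7,\qquad Q=6q,\qquad u=w^{10}.\tag{6}$$

The routing in the next routine is modeled on Håstad's grid restrictions [15]. All random choices are uniform and independent.

**Routine EMBED**

*Step 1* For $1\le a,b\le n$, choose $\rho_{ab}\in\{1,\ldots,t\}$ and place a center at $(2ta+\rho_{ab},\,2tb+\rho_{ab})$. Join it to its eastern neighbor by going $t$ steps east, then vertically to the neighbor's row, then east. Join it to its northern neighbor symmetrically. These paths form a subdivided $n\times n$ grid. Let $\tilde H\subseteq\Gamma$ be the union of the cycles corresponding to its squares. Obtain $H$ by suppressing the vertices of degree 2.

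*Step 2* Let $o$ be the north-east vertex of center $(2,2)$. Start from a fixed assignment that violates (1) at a single fixed vertex within distance $O(t)$ of $o$. Move the violation to $o$ by complementing a shortest path. Then complement each hexagon with probability $1/2$, giving $x^*$.

*Step 3* Toss a coin for each hexagon. A hexagon is *free* if it shows heads, all adjacent hexagons show tails, and it is disjoint from $\tilde H$. Assign each free hexagon to one of $dR$ *tiers*. There are $R$ tiers at each *level* $1,\ldots,d$.

*Output* Substitute as in (5), with a variable $y_f$ for each edge of $H$ and a variable $\xi_j$ for each free hexagon.

The graph $H$ does not depend on the random choices. It is a plane cubic graph with at most $3n^2$ edges. Its inner faces have length at most 6, and any two faces share at most one edge. The free hexagons are disjoint cycles, so every $(\xi,y)$ with $\xi$ in the unit cube and $y\in P(H)$ is mapped into $P(\Gamma)$.

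For a form $v$ on $E(\Gamma)$, let $v^H$, $v^\xi$ and $v^I$ denote its coefficient vectors on $y$, on $\xi$, and on a tier $I$. Let $\mathcal V$ consist of the integer combinations of at most $r$ members of $\mathcal C$ with multipliers at most $2^{3wr}$ in absolute value.

**Proposition 2** *For some outcome of EMBED, every $v\in\mathcal V$ and every tier $I$ satisfy*

$$|v^H_f|\le n^{-4}\|v^I\|_2\quad\text{for all but at most $u$ edges $f$ of }H.\tag{7}$$

*Proof* Fix $v$, $I$ and $f$. Let $E_f$ be the set of edges that lie on the path of $f$ for some outcome. Each of them lies on two hexagons, and we call it *near* if one of these meets $\tilde H$. Every point of $\tilde H$ has a coordinate congruent modulo $t$ to $\rho_{ab}$ for a center within distance $O(t)$. Hence a given edge is near with probability $O(1/t)$.

Put $s=n^{10}$. Let $B$ consist of $s$ edges of $E_f$ with the largest values $|v_e|$, and let $\theta$ be the smallest of these values. Set $a_e=\min\{v_e^2,\theta^2\}$ and $a=\sum_{e\in E_f}a_e\ge s\theta^2$. Except with probability $O(s/t)$, no edge of $B$ is near.

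Given the centers, the signs $1-2x^*_e$ on the path of $f$ are uncorrelated, because some hexagon contains exactly one of any two edges. The expectation of $(v^H_f)^2$ over the event that no edge of $B$ is near is therefore $O(a/t)$. By Markov's inequality, $(v_f^H)^2\le an^{-10}$ except with probability $O(n^{-10})$.

Next choose a subset of $E_f$ of $a_e$-weight $\Omega(a)$ whose edges are pairwise farther apart than a suitable constant. Except with probability $O(1/t)$, its edges that are not near carry half of its weight. Condition on such centers. For each such edge $e$, consider the event that its first hexagon is free, lies in $I$, and has a $v$-coefficient of magnitude at least $|v_e|$. Complementing the second hexagon changes that coefficient by $2|v_e|$, so the event has probability at least $2^{-8}/n$. These events are independent.

Let $T$ be the sum of $a_e$ over the events that occur, so that $T\le\|v^I\|_2^2$. Its mean is $\Omega(a/n)$, and its variance is at most $\theta^2$ times its mean. If $a>0$, Chebyshev's inequality gives $T=\Omega(a/n)$ except with probability $O(n/s)$. Whether or not $a>0$, the event $(v_f^H)^2>n^{-8}T$ thus has probability $O(n^{-9})$.

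This event depends only on choices made within distance $O(t)$ of $E_f$. If it occurs for more than $u$ edges $f$, then it occurs for $\Omega(u)$ edges that depend on disjoint sets of choices. This has probability $(3n^2\cdot O(n^{-9}))^{\Omega(u)}\le2^{-u}$. Since $|\mathcal V|\le2^{4w^9}$ and there are at most $2w^6$ tiers, a union bound completes the proof. □

We fix such an outcome and work henceforth with the variables $(\xi,y)$.

## 3 Locally consistent points

Ben-Sasson and Wigderson [3] proved that every resolution refutation of (2) contains a clause whose width is at least the smallest $|\delta(U)|$ with $|V|/3\le|U|\le2|V|/3$. By the isoperimetric inequality for grids, the system on $H$ has no resolution refutation of width $W$, for some $W=\Omega(n)$.

Following Atserias and Dalmau [1], call a binary assignment to at most $W$ edges *consistent* if it falsifies no clause derivable in width $W$. The empty assignment is consistent, and restrictions preserve consistency. A consistent assignment extends to any larger set of at most $W$ edges: if both values of a new edge falsified derivable clauses, their resolvent would already be false. Complementing the edges of a face permutes the clauses (2), so it also preserves consistency.

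Let $M$ be a set of inner faces of $H$. We call these faces and the outer face *marked*. Let $D(M)$ consist of the edges of all inner faces that belong to or are adjacent to $M$, so that $|D(M)|\le42|M|$. An edge between two marked faces is *fixed*. The other edges are partitioned into *classes* of size at most 6:

- An edge between two unmarked faces is a class, *owned* by these two faces.
- All edges between an unmarked face and the marked faces form one class, owned by that face.

The set $M$ and a consistent assignment $\beta$ defined on $D(M)$ determine a *state* $\sigma$. Its flat $X(\sigma)\subseteq\mathbb R^{E(H)}$ is given by

$$y_e=\beta_e\ \text{ for fixed }e,\qquad(1-2\beta_e)(y_e-\tfrac12)=(1-2\beta_{e'})(y_{e'}-\tfrac12)\ \text{ for distinct $e,e'$ in one class}.\tag{8}$$

These equations involve only $D(M)$. The direction space $L(\sigma)$ of the flat has a basis with one vector $g_C$ for each class $C$, having entries $\pm1$ on $C$ and 0 elsewhere. The *radius* of $y\in X(\sigma)$ is the largest $|y_e-\frac12|$ over the edges that are not fixed.

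A consistent assignment *fits* $\sigma$ if it is defined on $D(M)$ and satisfies (8). A state $\sigma'$ *refines* $\sigma$ if it is determined by some $M'\supseteq M$ and an assignment that fits $\sigma$. Then $X(\sigma')\subseteq X(\sigma)$, and every assignment that fits $\sigma'$ fits $\sigma$. All states that we use will satisfy $|D(M)|+6u\le W$, as is checked in (11).

A real form $\pi$ on $E(H)$ is *narrow* if it has at most $6u$ nonzero coefficients. Let $\mu_\sigma(\pi)$ be the least value of $\pi\beta$ over the assignments $\beta$ that fit $\sigma$ and are defined on the support of $\pi$. Refinement cannot decrease this value.

**Proposition 3** *There is an absolute constant $\delta_0\in(0,\frac14]$ such that $\pi y\ge\mu_\sigma(\pi)$ for every narrow $\pi$ and every $y\in X(\sigma)$ of radius at most $\delta_0$.*

*Proof* Take $\beta$ that fits $\sigma$ and is defined on the support of $\pi$. Complementing unmarked faces preserves these properties. It suffices to complement a random set of unmarked faces so that each edge $e$ in the domain of $\beta$ changes with probability $|y_e-\beta_e|$, for then the mean assignment agrees with $y$. By (8), this probability is a common number $p_C$ on each class, and $|p_C-\frac12|\le\delta_0$. Put $p_C=\frac12$ for classes outside the domain.

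Color the classes with an absolute number $b_0\ge2$ of colors, so that distinct classes of one color have no equal or adjacent owners. Put $\delta_0=1/(2b_0)$ and choose a color uniformly. For each class $C$ of that color, independently complement its owners so that $C$ changes with probability $\frac12+b_0(p_C-\frac12)$. When there are two owners, do this so that each is complemented with probability $\frac12$. Complement all other unmarked faces independently with probability $\frac12$.

A class of another color then changes with probability $\frac12$. If it has two owners, one of them belongs to the last group. If it has one owner, that owner is unbiased. Averaging over the color gives $p_C$. □

## 4 Pinning linear forms

In this section $A$ and $A'$ denote integer matrices on $E(H)$ with at most $2w^5$ rows, each of $\ell_1$-norm at most $2^w$. Since $2^q>(2^{w+1}+1)^{2w^5}$, comparing subset sums gives:

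$$\text{any $q$ nonzero $\{0,\pm1\}$-vectors with disjoint supports have a nontrivial $\{0,\pm1\}$-combination in }\ker A.\tag{9}$$

A *relation* of $(\sigma,A)$ is an integer vector in $L(\sigma)\cap\ker A$ of $\ell_1$-norm at most $Q$. Let $Z(\sigma,A)$ be the real span of the relations. It can only shrink when $\sigma$ is refined or rows are added to $A$.

Choose a maximal set of classes whose vectors have no combination as in (9), and call them *basic*. There are fewer than $q$ basic classes. Every other $g_C$ differs by a relation from a $\{0,\pm1\}$-combination of their vectors. In particular, $Z(\sigma,A)$ has codimension less than $q$ in $L(\sigma)$.

A point is *pinned* for $(\sigma,A)$ if it is an integer point of $X(\sigma)$ plus a vector of $Z(\sigma,A)$. A vector $h$ is a *substitute* for the class $C$ if $g_C-h$ is a relation, in which case $\|h\|_1\le2Q$. The pair $(\sigma,A)$ is *$m$-flexible* if, for every class $C$ and every set $B$ of at most $m$ edges, $C$ has a substitute that vanishes on $B$.

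**Routine FLEX$(\sigma,A,m)$**

*Step 1* If $(\sigma,A)$ is $m$-flexible, output $\sigma$ and end this branch.

*Step 2* Otherwise, choose a violating pair $(C,B)$ and mark the owners of $C$. Open a branch for each refinement of $\sigma$ with the new marked set, and return to Step 1 in each branch.

**Proposition 4** *Every branch of FLEX executes Step 2 fewer than $(m+1)q$ times.*

*Proof* Suppose that a branch meets $(m+1)q$ violating pairs $(C_i,B_i)$, in states $\sigma_i$. The sets $C_i$ are disjoint, because each becomes fixed. Moreover, the vector of $C_j$ belongs to $L(\sigma_i)$ for $j\ge i$.

Repeatedly select the first remaining index $i$ and discard the at most $m$ later classes that meet $B_i$. This selects $q$ classes. Apply (9) to their vectors, and let $i$ be the first index with a nonzero coefficient. The remaining terms give a substitute for $C_i$ in $\sigma_i$ that vanishes on $B_i$, a contradiction. □

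The next result allows us to fix more edges and pin more forms while keeping the values of the old forms.

**Proposition 5** *Let $\sigma'$ refine $\sigma$ by marking at most $b$ more faces, and let $A'$ contain the rows of $A$. Suppose that $(\sigma,A)$ is $100bQ^6$-flexible and $(\sigma',A')$ is $2Q^6$-flexible. Let $y$ be pinned for $(\sigma,A)$, with radius $\varrho\le\frac12$. Then some $y'\in y+Z(\sigma,A)$ is pinned for $(\sigma',A')$ and has radius at most $\varrho+3/Q$.*

*Proof* Write $Z=Z(\sigma,A)$ and $Z'=Z(\sigma',A')\subseteq Z$. Call a class of $\sigma$ *touched* if it is not a class of $\sigma'$. The union $D$ of the touched classes has at most $42b$ edges. By flexibility, choose $Q^5$ substitutes for each touched class, with all supports disjoint from one another and from $D$. These substitutes lie in $L(\sigma')$.

Define the linear map $\Pi:L(\sigma)\to L(\sigma')$ that sends each touched $g_C$ to its first substitute and fixes the other $g_C$. It preserves integrality and increases $\ell_1$-norms by a factor of at most $2Q$. Also, $z-\Pi z\in Z$ for all $z\in L(\sigma)$.

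Let $y_0\in X(\sigma')$ agree with $y$ outside $D$ and equal $\frac12$ on the edges of $D$ that remain unfixed. Then $y-y_0$ is a combination of the touched $g_C$ with coefficients in $[-1,1]$. Replace each $g_C$ in this combination by the average of its substitutes, and add the result to $y_0$. We obtain a point $y_1\in X(\sigma')\cap(y+Z)$ of radius at most $\varrho+2Q^{-4}$.

It remains to make this point pinned. Let $Z_1$ be the span of the integer vectors in $L(\sigma')\cap Z$ of $\ell_1$-norm at most $2Q^2$. Choose integer points $x\in X(\sigma)$ with $y-x\in Z$, and $x_0\in X(\sigma')$. Then $x_1=x_0+\Pi(x-x_0)$ is an integer point of $X(\sigma')$, and

$$y_1-x_1=\big[y_1-y_0-\Pi(y-y_0)\big]+(\mathrm{Id}-\Pi)(y_0-x_0)+\Pi(y-x).$$

All three terms lie in $Z_1$. The first is a combination of differences of substitutes for the same class. The second is a combination of vectors $g-\Pi g$ for classes of $\sigma'$. The third is a combination of images of relations.

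Since $Z'$ has codimension less than $q$ in $L(\sigma')$, we have $y_1-x_1\in\sum_i\theta_iz_i+Z'$ for fewer than $q$ of the integer vectors $z_i$ that span $Z_1$. Put $z=\sum_i(\theta_i-\lfloor\theta_i\rfloor)z_i$. Then $z\in Z$, $\|z\|_1\le Q^3$, and $y_1-z$ is pinned for $(\sigma',A')$.

Expand $z$ in the class vectors of $\sigma'$. Replace each of these by the average of $Q^5$ disjointly supported substitutes for $(\sigma',A')$. The result $\bar z$ satisfies $z-\bar z\in Z'$ and $\|\bar z\|_\infty\le2/Q$. The point $y'=y_1-\bar z$ has the required properties. □

A pinned point can be imitated by a binary one. The proof uses short relations to locate the large Fourier coefficients, in the manner of Kuperberg et al. [17].

**Proposition 6** *If $(\sigma,A)$ is $Q^{18}$-flexible and $y$ is pinned with radius at most $\frac14$, then $Ax=Ay$ for some binary $x$.*

*Proof* Use one edge of each class as a coordinate on $X(\sigma)$. The integer and binary points of the flat become all integer and binary vectors, and $y_C\in[\frac14,\frac34]$. In these coordinates let $Z=Z(\sigma,A)$, let $U=Z^\perp$, and let $\Lambda$ be the lattice of integer vectors in $U$. We have $\dim U<q$, and we may assume $U\ne\{0\}$.

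On $U$, each coordinate is a $\{0,\pm1\}$-combination of the basic coordinates. After this substitution, $U$ is defined by integer equations with coefficients at most $Q$ in fewer than $q$ unknowns. By Cramer's rule, $U$ has a basis of integer vectors with entries at most $Q^Q$. Hence $\det\Lambda\le(2nQ^Q)^q\le2^{Q^3}$.

Let $x$ have independent binary coordinates with mean $y$, and put $\varphi(v)=\mathbb E\exp(2\pi\mathrm i\,v(x-y))$. Since $y$ is pinned, $\varphi$ is $\Lambda$-periodic, and

$$\det\Lambda\cdot\Pr[x-y\in Z]=\int_{U/\Lambda}\varphi(v)\,dv.\tag{10}$$

Write $v\in U$ as $b+\eta$, where $b$ is a nearest integer vector. Then

$$|\varphi(v)|^2=\prod_C\big(1-4y_C(1-y_C)\sin^2(\pi v_C)\big)\le\exp(-3\|\eta\|_2^2).$$

Thus the points with $\|\eta\|_2>Q^2$ contribute at most $2^{Q^3}e^{-Q^4}$ to (10) in absolute value.

Suppose that $\|\eta\|_2\le Q^2$. Each class $C$ has $Q^{16}$ disjointly supported substitutes, and one of them, $h$, satisfies $|\eta h|\le2Q\cdot Q^2/Q^8$. Since $v_C=vh$, the number $\eta_C-\eta h$ is an integer, and so it is zero. Therefore $\|\eta\|_\infty\le2Q^{-5}$. For every relation $z$, the integer $bz=-\eta z$ is then zero, which gives $b\in\Lambda$.

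The same bound on $\|\eta\|_\infty$ holds throughout the ball $\{\eta\in U:\|\eta\|_2\le Q^2\}$, since there $\eta_C=\eta h$. Hence this ball embeds in $U/\Lambda$ and is exactly the remaining region of integration. On it,

$$\varphi(\eta)=\exp\Big(-2\pi^2\sum_Cy_C(1-y_C)\eta_C^2+O\Big(\sum_C|\eta_C|^3\Big)\Big),\qquad\sum_C|\eta_C|^3\le2/Q.$$

The real part of $\varphi$ is therefore positive on the ball, and it is at least $\frac12$ when $\|\eta\|_2\le\frac1{10}$. The latter set has volume at least $2^{-Q^2}$, so (10) is positive. Since $Z\subseteq\ker A$, the result follows. □

We now assemble these tools. Put $m_k=Q^{18+8(d+1-k)}$ for $0\le k\le d+1$. A *position of depth* $k\le d$ is a triple $(\sigma,A,y)$ such that:

- $A$ has at most $kr$ rows, and $\sigma$ has at most $Q(m_1+\cdots+m_k)$ marked inner faces;
- $(\sigma,A)$ is $m_k$-flexible;
- $y$ is pinned for $(\sigma,A)$ and has radius at most $3k/Q$.

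Taking $M=\emptyset$, no rows, and $y\equiv\frac12$ gives a position of depth 0, since then 0 is a substitute for every class. We shall never mark more than $Q(m_1+\cdots+m_{d+1})\le2Qm_1$ faces. Consequently,

$$|D(M)|+6u\le m_0=Q^{8d+26}\le w^{168d}\le W.\tag{11}$$

With a position we associate the set

$$Y=\{y'\in y+Z(\sigma,A):\ \pi y'\ge\mu_\sigma(\pi)\text{ for all narrow }\pi\}.\tag{12}$$

It contains $y$ by Proposition 3. The inequalities defining $P(H)$ are narrow and hold for consistent assignments, so $Y$ is a compact subset of $P(H)$.

Say that a form $c$ on $E(H)$ is *$\kappa$-reduced* by $A$ if some $v$ in the real row space of $A$ satisfies $|c_e-v_e|\le\kappa$ for all but at most $u$ edges.

**Proposition 7** *Consider a position $(\sigma,A,y)$ of depth $k$.*

(a) *Let $k<d$, and obtain $A'$ by adding at most $r$ rows to $A$. There is a finite nonempty family of positions $(\sigma',A',y')$ of depth $k+1$ whose sets* (12) *lie in $Y$. For each narrow $\pi$, one of them has $\mu_{\sigma'}(\pi)=\mu_\sigma(\pi)$.*

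(b) *Let $k=d$, let $\pi$ be narrow, and obtain $A'$ by adding at most $w+1$ rows to $A$. There are $y'\in Y$ and a binary $x$ with $\pi y'=\mu_\sigma(\pi)$ and $A'x=A'y'$.*

(c) *Let $k=d$. An integer form $c$ that is $(1/n)$-reduced by $A$ agrees on $Y$ with a narrow form plus a constant.*

*Proof* (a) Run FLEX$(\sigma,A',m_{k+1})$. By Proposition 4, each branch marks at most $b=Qm_{k+1}$ faces, and $100bQ^6\le m_k$. Proposition 5 supplies a point $y'$ for each output state. The new sets (12) lie in $Y$ because $Z$ shrinks and $\mu$ does not decrease. Given $\pi$, take an assignment attaining $\mu_\sigma(\pi)$. Extend it consistently whenever a face is marked, and follow the branch that it fits.

(b) Take an assignment attaining $\mu_\sigma(\pi)$, and mark the at most $12u$ inner faces that border the support of $\pi$. Extending the assignment as needed, follow it through FLEX with $A'$ and $m_{d+1}$. At most $Qm_{d+1}$ faces are marked in all, and the support of $\pi$ is now fixed. Proposition 5 gives a pinned $y'$ of radius at most $3(d+1)/Q\le\delta_0$. It lies in $Y$ by Proposition 3, and Proposition 6 gives $x$.

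(c) Let $D$ be the union of the classes that meet the at most $u$ exceptional edges, so that $|D|\le6u$. Let $\Pi$ replace the vector of each such class by a substitute vanishing on $D$, and fix the other class vectors. For a relation $z$, the integer vector $\Pi z$ lies in $\ker A$ and vanishes on the exceptional edges. Hence $|c\,\Pi z|\le2Q^2/n<1$, and so $c\,\Pi z=0$. It follows that $cz=c(z-\Pi z)$ on all of $Z(\sigma,A)$. The right-hand side depends only on the coordinates in $D$. □

## 5 Generating a set for which all forms are safe

Put $\kappa_k=n^{d-1-k}$. For $c\in\mathcal C$, the form $c^H$ is $\kappa_0$-reduced by the empty matrix, while $\kappa_d=1/n$ is the precision needed in Proposition 7(c). We use the variables $\xi$ to pass from each $\kappa_k$ to the next.

A *box of depth* $k$ is a product $\Xi=\prod_I\Xi_I$ of sets $\Xi_I\subseteq\{0,1\}^I$, one for each tier. We require $\Xi_I$ to be a single point if $I$ has level at most $k$, and to have density at least $2^{-3wk}$ otherwise.

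We need the following case of [19, Corollary 2.4]. If $O$ has $j$ orthonormal rows and $\zeta$ is a uniform vector of signs, then for every vector $a$,

$$\Pr\big[\|O\zeta-a\|_2<\tfrac12\sqrt j\,\big]\le2e^{-\Omega(j)}.\tag{13}$$

**Proposition 8** *Let $\Xi$ be a box of depth $k<d$. With each $c_0\in\mathcal C$ we can associate a number $\lambda(c_0)$, a box $\Xi(c_0)\subseteq\Xi$ of depth $k+1$, and a matrix $A(c_0)$ of fewer than $r$ rows from $\{c^H:c\in\mathcal C\}$, such that:*

(a) *$c_0^\xi\,\xi=\lambda(c_0)$ on $\Xi(c_0)$;*

(b) *for each $c\in\mathcal C$, either $c^H$ is $\kappa_{k+1}$-reduced by $A(c_0)$, or $c^\xi\xi>\lambda(c)+6n^2\kappa_k$ on $\Xi(c_0)$.*

*Proof* We first discard small faces, as is done for small rectangles in [13]. For each tier, as long as some $c^I$ has fewer than $2^{-3w}|\Xi_I|$ minimizers over the surviving part of $\Xi_I$, delete these minimizers. Each pair of a form and a value is used at most once, and there are at most $2^w(2^w+1)$ pairs. Hence some points survive. Let $\lambda_I(c)$ be the minimum of $c^I$ over them, and put $\lambda(c)=\sum_I\lambda_I(c)$.

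Fix $c_0$, and restrict every tier to the surviving minimizers of $c_0^I$. In each tier of level $k+1$, further choose one of them, $\xi_I$, uniformly and independently. This gives a box $\Xi(c_0)$ of depth $k+1$ that satisfies (a).

Put $\eta=6n^2\kappa_k$. Call $c$ *live* if $c^I\xi_I\le\lambda_I(c)+\eta$ in all $R$ tiers of level $k+1$. Every tier contributes at least $\lambda_I(c)$, so a form that is not live satisfies the second alternative in (b).

Call $(c_1,\ldots,c_r)\in\mathcal C^r$ *independent* if no $c_j^H$ is $\kappa_{k+1}$-reduced by its predecessors. We show that, for some choice of the $\xi_I$, no independent sequence consists of live forms. A greedy selection among the live forms then stops before $r$ steps and yields $A(c_0)$.

Fix an independent sequence and a tier $I$ of level $k+1$. We claim that each $c_j^I$ has distance more than $\Delta=n^4\kappa_{k+1}$ from the span of its predecessors. By induction the predecessors are linearly independent. Cramer's rule for their Gram matrix shows that the least-squares residual $v=c_j-\sum_{i<j}\theta_ic_i$ has a nonzero multiple in $\mathcal V$. More than $u$ entries of $v^H$ exceed $\kappa_{k+1}$ in magnitude, so (7) gives $\|v^I\|_2>\Delta$, as claimed.

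The singular values of the matrix with rows $c_j^I$ thus have product at least $\Delta^r$, and each is at most $2^w\sqrt r$. Let $j_0$ of them be at least $\Delta/2$. Since $\Delta\ge1$, we obtain $2^r\le(2^{w+1}\sqrt r)^{j_0}$, and hence $j_0\ge r/(2w)=w^3/2$.

Suppose that $|c_j^I\xi_I-\lambda_I(c_j)|\le\eta$ for all $j$. Then the projection of $\xi_I$ on the first $j_0$ right singular vectors lies within distance $2\eta\sqrt r/\Delta\le2$ of a fixed point. By (13), this holds for a fraction $e^{-\Omega(w^3)}$ of $\{0,1\}^I$. We draw $\xi_I$ from a set of density at least $2^{-3w^2}$, so it holds with probability at most $\frac12$.

The whole sequence is therefore live with probability at most $2^{-R}$. There are at most $2^{wr}<2^R$ sequences, which completes the proof. □

**Proposition 9** *For every box $\Xi$ and position $(\sigma,A,y)$ of the same depth $k$, there is a nonempty compact $\mathcal B\subseteq\Xi\times Y$ such that:*

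(a) *every narrow $\pi$ takes the value $\mu_\sigma(\pi)$ at some point of $\mathcal B$;*

(b) *every $c\in\mathcal C$ for which $c^H$ is $\kappa_k$-reduced by $A$ is safe for $\mathcal B$.*

*Proof* We use downward induction on $k$. If $k=d$, then $\Xi$ is a single binary point, and we take $\mathcal B=\Xi\times Y$. Part (a) follows from Proposition 7(b). For part (b), Proposition 7(c) gives a narrow $\pi$ that agrees with $c^H$ on $Y$ up to a constant. Apply Proposition 7(b) to $\pi$, adding $c^H$ and the $y$-parts of the rows of $F$ to $A$. By (12), the resulting point minimizes $c$. Together with the binary vector supplied there, it shows that $c$ is safe.

Let $k<d$. For each $c_0\in\mathcal C$, take the box $\Xi(c_0)$ of Proposition 8 and apply Proposition 7(a), adding the rows of $A(c_0)$. For this box and each resulting position, induction gives a set, which we call a *piece of $c_0$*. Let $\mathcal B$ be the union of all pieces. Part (a) follows from Proposition 7(a) and induction.

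For part (b), write $c^H=v+\pi+\epsilon$, where $v$ is in the row space of $A$, $\pi$ is narrow, and $\|\epsilon\|_\infty\le\kappa_k$. On $Y$, the form $v$ is constant, $\pi$ is at least $\mu_\sigma(\pi)$, and $\epsilon$ has absolute value at most $3n^2\kappa_k$. Put

$$\gamma=\lambda(c)+vy+\mu_\sigma(\pi)+3n^2\kappa_k.$$

Some piece of $c$ itself contains a point at which $\pi$ equals $\mu_\sigma(\pi)$. By Proposition 8(a), $c$ is at most $\gamma$ there. On the other hand, $c$ exceeds $\gamma$ on every piece for which the second alternative of Proposition 8(b) holds.

The minimum of $c$ over $\mathcal B$ is therefore attained in a piece whose matrix $\kappa_{k+1}$-reduces $c^H$. By induction, $c$ is safe for that piece, and hence for $\mathcal B$. □

*Proof of Theorem 1* For bounded $\tau$, (4) holds when $\varepsilon_0$ is small. Otherwise, transfer the refutation to $\Gamma$, with $n=\tau^{\Omega(1)}$ and $n\le N$. Let $\mathcal C$ consist of its left-hand sides, which have $\ell_1$-norm at most $NK$. Put

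$$d=\lceil\log(NK)/\log n\rceil+1\le3\log(NK)/\log n.$$

If $w^{200d}\le n$, then Assumption A holds. Proposition 9 at depth 0 gives a set for which all of $\mathcal C$ is safe, contradicting Proposition 1. Hence $200d\log w>\log n$, and (4) follows. □

## 6 Short refutations and a related lifting process

In this section, an *$(S,K)$-refutation* is a CG refutation of length at most $S$ whose left-hand sides have $\ell_1$-norm at most $K$, where $S,K\ge1$. It also refutes every smaller polytope. We begin with a version of Schrijver's lifting lemma [20] that controls the coefficients.

**Proposition 10** *Let $P\subseteq[0,1]^N$, and let $s$ be an affine function with integer data that is nonnegative on $P$. Suppose that its linear part has $\ell_1$-norm at most $g\ge1$, and that $P\cap\{s=0\}$ has an $(S,K)$-refutation. Then $s\ge1$ can be derived from $P$ by at most $3SK$ CG cuts of $\ell_1$-norm at most $3gK$.*

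*Proof* Treat the cuts $cx\ge\gamma$ of the refutation in order. Let $\gamma_0$ be the minimum of $c$ on the unit cube. We may assume that $\gamma_0\le\gamma\le\gamma_0+K+1$. Derive successively

$$cx+j\,s(x)\ge\gamma_0+j,\qquad j=0,1,\ldots,\gamma-\gamma_0.\tag{14}$$

The first holds on the cube. For $j\ge1$, the left-hand side exceeds $\gamma_0+j-1$ on the current polytope. Where $s>0$, this follows from the preceding inequality. Where $s=0$, it follows from $cx>\gamma-1$. So (14) is a CG cut.

The last inequality in (14) restricts to $cx\ge\gamma$ on $\{s=0\}$. When all cuts have been treated, $s>0$ on the current polytope, and $s\ge1$ is a CG cut. □

Nesting this lemma $b$ times would multiply the coefficients by $N^{\Theta(b)}$. The next result distinguishes the values of $b$ sums with only two nested uses.

**Proposition 11** *Let $P\subseteq[0,1]^N$ with $N\ge2$, and let $f=(f_1,\ldots,f_b)$ consist of forms with 0–1 coefficients. If $P\cap\{f=z\}$ has an $(S,K)$-refutation for every integer vector $z$, then $P$ has an $(SK^2N^{O(b)},\,18b^2N^3K)$-refutation.*

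*Proof* For $a\in\{0,\ldots,N-1\}^b$, we first refute the cell $P_a=P\cap\{a_i\le f_i\le a_i+1,\ \forall i\}$. For each of its $2^b$ corners $z$, the function $\sum_i|f_i-z_i|$ is affine on $P_a$ and vanishes exactly where $f=z$. Proposition 10 derives $\sum_i|f_i-z_i|\ge1$.

Two such inequalities that differ only in the last term add up to show that the sum of the other terms is at least $\frac12$. A CG cut raises this to 1. Continuing in this way reaches $0\ge1$. Thus $P_a$ has a $(2^{b+2}SK,\,3bNK)$-refutation.

Next define the affine functions

$$\ell_a=\sum_i\big[(2a_i+1)f_i-a_i(a_i+1)\big]=\sum_i\big[f_i^2-(f_i-a_i)(f_i-a_i-1)\big].$$

The second expression shows that, at any point of the cube, an index $a$ maximizing $\ell_a$ satisfies $a_i\le f_i\le a_i+1$ for all $i$. Initially, $\ell_a\le bN^2$ for all $a$.

Suppose that $\ell_a\le\theta$ holds for all $a$, with $\theta$ an integer. Then the face $\ell_a=\theta$ lies in $P_a$, and Proposition 10 derives $\ell_a\le\theta-1$. Do this for every $a$, and for $\theta=bN^2,\ldots,0$. We end with $\sum_if_i\le-1$, which empties the polytope. There are at most $(bN^2+1)N^b$ applications, each with $g=2bN^2$, and the stated bounds follow. □

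*Proof of Theorem 2* We use a $b$-way version of the search in [2,9], with $b=\lceil|V|^{1/k}\rceil$. By induction on $j$, we refute $P(G)\cap\{x(\delta(U))=\theta\}$ whenever $1\le|U|\le b^j$ and the integer $\theta$ differs in parity from $\chi(U)=\sum_{v\in U}\chi(v)$.

If $U=\{v\}$, apply Proposition 11 to the variables of $\delta(v)$. All of its fibers are empty by (2).

Otherwise, partition $U$ into at most $b$ sets $U_i$ of size at most $b^{j-1}$, and put $f_i=x(\delta(U_i))$. Let $E'$ be the set of edges that join different parts. On the fiber $f=z$ we have $\sum_iz_i=\theta+2x(E')$. If $\sum_iz_i-\theta$ is odd, one CG cut on $x(E')$ empties the fiber. If it is even, some $z_i$ differs in parity from $\chi(U_i)$, and induction refutes the fiber. Proposition 11 completes the step.

Step $j$ multiplies the norm by $N^{O(1)}$ and the length by $N^{O(b+j)}$. Taking $U=V$, $\theta=0$ and $j=k$ proves the theorem. □

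*Proof of Corollary 1* Let $\tau\ge N^\alpha$, and put $w=\lfloor N^{\varepsilon_0\alpha^2/(3k)}\rfloor$. For small $\varepsilon$ we have $w\ge\log(N^{k+1})$, and (4) fails for $K=N^k$. Hence more than $2^w$ cuts are needed, even if they are arbitrary cuts of order $w$.

If $k$ exceeds a suitable constant $k_0$, apply Theorem 2 with $\lfloor k/k_0\rfloor$. Since $\log N\le N^{1/k}$, the length is $2^{N^{O(1/k)}}$. For $k\le k_0$, the $2^N$ inequalities $\sum_e|x_e-z_e|\ge1$, with $z$ binary, are CG cuts. They lead to $0\ge1$ as in Proposition 11, with coefficient bound 1 and length at most $2^{N+1}$. □

## 7 Connections with surrogate constraints and branching

The HOC inequalities of [14], which include the SOC inequalities, are those of the form $x(J)\ge p$ that hold for all binary solutions of

$$ax\ge a_0,\qquad\ell_0\le\sum_jx_j\le u_0,\qquad\ell_i\le x(N_i)\le u_i,\ \ \forall i.\tag{15}$$

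Here the sets $N_i$ are disjoint, the bounds are integers, and variables may have been complemented. The knapsack row may have arbitrary real coefficients.

**Proposition 12** *If* (15) *holds on a polytope $P\subseteq[0,1]^N$, then each of its H​OC inequalities is a CG cut for $P$.*

*Proof* The bounded sums in (15) form a laminar family. Together with the row $x(J)$ they give a totally unimodular matrix. Hence these bounds, the unit cube and $x(J)\le p-1$ define an integral polytope. Each of its vertices violates $ax\ge a_0$, so it misses $P$. Thus $x(J)>p-1$ on $P$. □

Now consider a branch-and-cut proof that branches on single variables and adds cuts at its nodes until all leaves are empty. Its *size* is the total number of nodes and cuts.

**Proposition 13** *Let $w\ge\log N$. A branch-and-cut proof of size $S$, with cuts of order $w$ and integer coefficient bound $K\ge1$, yields a refutation by at most $S$ cuts of order $w+1$ with coefficient bound $3NK$.*

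*Proof* For each node, let $s(x)$ be the affine function that counts the branching decisions violated by a binary $x$. Proceeding from the root, replace each cut $cx\ge\gamma$ of the node by

$$cx+(NK+1)s(x)\ge\gamma,$$

and append the linear part of $s$ to its matrix $F$. We may assume that $\gamma$ exceeds the maximum of $c$ on the cube by at most 1, so the new cut holds at binary points with $s\ge1$. By induction, the face $s=0$ of the current polytope lies in the polytope of the node. Condition (3) for the old cut therefore covers the binary points with $s=0$.

Finally, $s\ge1$ is a CG cut at each leaf. It then becomes one at each parent, by adding the inequalities of its two children. At the root it reads $0\ge1$. □

It follows that the lower bound in Corollary 1 holds for such branch-and-cut proofs, with cuts of order $N^{\Omega(1/k)}$. In particular, size $2^{N^{\Omega(1)}}$ is needed on these systems by any method that combines branching on variables with SOC and HOC inequalities. This is so whatever surrogate constraints it forms and however it reuses its cuts. By contrast, branching on general inequalities solves the same systems in quasi-polynomial size [2].

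Two matters remain open. The constants in the exponent $\Theta(1/k)$ are not matched. Also, for cuts other than CG cuts, our proof needs the rows of $F$ to have norm at most $2^w$, and we do not know whether this restriction can be removed.
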